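# Finding the Moduli of the Approximate Chinese Remainder Theorem in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained on addition modulo $n$ have been described as running an approximate Chinese Remainder Theorem, in which each cluster of same-frequency neurons plays the part of one congruence. In the classical theorem every congruence has a modulus, and the moduli multiply. We ask whether clusters have moduli too. In the simple neuron model of McCracken et al. they do: a cluster of $k$ ReLU neurons is worth a modulus of order $k^3$. Clusters of sizes $k_1,\dots,k_m$ can add modulo $n$ if $n\le\prod_j \kappa k_j^3$, and cannot if $n>\prod_j Ck_j^3$, where $\kappa$ and $C$ are absolute constants. The smallest network with at most $m\le\log n$ frequencies therefore has $\Theta(m\,n^{1/(3m)})$ neurons, and the smallest network overall has $\Theta(\log n)$. Running the exact Chinese Remainder Theorem costs an unbounded factor more, however $n$ factors. The lower bound uses the geometry of lattices and the recent solution of Bourgain's slicing problem.

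## 1 Introduction

The *approximate Chinese Remainder Theorem* (aCRT) was proposed by McCracken et al. [1] as a common description of networks that learn modular addition. Neurons form clusters by frequency. Each cluster places the answer in an approximate coset, and the logits intersect these cosets. The analogy leaves out the quantitative content of the Chinese Remainder Theorem (CRT), which says that congruences with coprime moduli $q_1,\dots,q_m$ distinguish exactly $q_1\cdots q_m$ numbers. *What is the modulus of a cluster, and do the moduli of different clusters multiply?* The frequency alone cannot answer this, since for prime $n$ all nonzero frequencies are equivalent.

**We prove a product law for the aCRT.** A cluster of $k$ simple neurons has modulus $\Theta(k^3)$, and these moduli multiply (Theorem 4.4). The law holds in both directions, for every $n$ and any number of clusters. No choice of frequencies, phases or amplitudes beats it. An explicit choice of frequencies attains it, and for prime $n$ so does a random choice (Theorem 4.6).

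**We determine how many neurons each frequency needs.** This problem was left open in [1, Section 5.1], where the only lower bound is the trivial one. With $m\le\log n$ frequencies the answer is $\Theta(n^{1/(3m)})$ neurons per frequency on average (Corollary 4.7). The number $\log n$, which [1] derives from a margin requirement, is also the order of the minimum width when we only ask for correct answers.

**We show that approximate cosets are cheaper than exact ones.** A network that runs the exact CRT with moduli $q_j$ needs $\Theta(\sum_j q_j^{1/3})$ neurons. This is $\Omega((\log n)^{4/3}/\log\log n)$ for every coprime factorization of $n$ (Theorem 4.9). So for large $n$ the approximate algorithm is the more economical one, even when the exact one is available.

## 2 Related work

Nanda et al. [2] found that transformers add modulo $n$ using a few frequencies. Zhong et al. [3] described the pizza circuit, in which rectified sinusoids approximately double an angle. Much of the later theory replaced ReLU by a quadratic activation [4, 5]. There, eight neurons output an exact cosine for every $n$ [5], so one cluster of constant size has unlimited resolution and our question does not arise.

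The closest work for ReLU is that of Yip et al. [6], who showed that a cluster performs numerical integration over its phases. They control the error with a Lipschitz estimate, which is of order $1/k$ for $k$ evenly spread neurons. Our construction starts from their integral identity. We show that the part of the error that can move the prediction can be made of order $1/k^3$, and no smaller. He et al. [7] study how diversity of phases and frequencies arises in training and cancels the noise of individual neurons.

McCracken et al. [1] estimate that $\mathcal O(\log n)$ random frequencies give a large margin. Their estimate treats each cluster as a perfect cosine, so cluster sizes do not enter it. Their construction of the exact CRT spends $q$ neurons on a modulus $q$ [1, Remark 4.5]. Huang and Li [8] prove a ReLU width lower bound that grows with the number of summands and is trivial for two summands. Kam et al. [9] measure the width at which trained networks begin to generalize. We know of no earlier lower bound that relates $n$ to the sizes of the clusters.

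## 3 Background

**Simple neurons** [1, Section 4.1]. Let $n\ge2$ and $C_n=\{0,\dots,n-1\}$. A simple neuron has a frequency $f\in C_n$, phases $s,t\in\mathbb R$ and an amplitude $\alpha>0$. For inputs $a,b$ and a class $c$, put
$$x=2\pi fa/n,\qquad y=2\pi fb/n,\qquad w=2\pi fc/n .$$
The neuron adds to the logit of $c$ the amount
$$\alpha\,\mathrm{ReLU}\big(\cos(x-s)+\cos(y-t)\big)\cos(w-s-t).$$

**The order of a frequency** is $q=n/\gcd(f,n)$. The angles $x,y,w$ range over $\mathbb T_q=(2\pi/q)\mathbb Z/2\pi\mathbb Z$. In [1] the phases also lie in $\mathbb T_q$, and we call these *integer phases*. Our lower bounds allow real phases. Our constructions with simple neurons use integer phases, except in Example 4.3.

**Problem setting.** A *cluster* is a set of neurons with a common frequency. A *simple network of type* $(k_1,\dots,k_m)$, where all $k_j\ge1$, consists of $m$ clusters, of which the $j$th has at most $k_j$ simple neurons. Different clusters may share a frequency. The logit $F(a,b,c)$ is the sum of all contributions. The network *adds modulo $n$* if $F(a,b,a+b)>F(a,b,c)$ for all $a,b$ and all $c\not\equiv a+b$. Logarithms are natural unless marked, and all constants, including implied ones, are absolute.

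## 4 Theoretical results

A cluster acts as a clock hand that points roughly at $a+b$. With $k$ neurons the hand can be accurate to an angle of about $k^{-3}$, so it separates about $k^3$ positions. The difficult part is to show that several hands cannot do better by cancelling one another's errors.

### 4.1 The signal and the error of a cluster

**Definition 4.1 (Signal and error).** The signal $R$ and error $T$ of a cluster are the real functions of $(a,b)$ given by
$$R+iT=\sum_{\text{neurons}}\alpha\,\mathrm{ReLU}\big(\cos(x-s)+\cos(y-t)\big)\,e^{i(x+y-s-t)}.$$

Put $\theta_j=2\pi f_jd/n$. Cluster $j$ contributes $R_j\cos\theta_j-T_j\sin\theta_j$ to the logit of $a+b+d$. The margin against that class is therefore
$$F(a,b,a+b)-F(a,b,a+b+d)=\sum_{j=1}^m\big[R_j(1-\cos\theta_j)+T_j\sin\theta_j\big].\tag{1}$$
The perfect clusters of [1] have $R_j=1$ and $T_j=0$. The signal enters (1) quadratically in $\theta_j$ and the error enters linearly, so the error decides the comparison with nearby classes.

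**Lemma 4.2.** *There are constants $k_0,C_1$ such that, for every $n$, every $f\ne0$ and every $k\ge k_0$, some cluster of at most $k$ simple neurons with frequency $f$ and integer phases has $R\ge1$ and $|T|\le C_1k^{-3}$ on all inputs.*

The exponent has three sources. Only neurons close to switching off cause error, and they carry a share $\mathcal O(1/k)$ of the amplitude. Their activations are $\mathcal O(1/k)$. Because the output phase is $s+t$, their contributions are also within an angle $\mathcal O(1/k)$ of the real axis. See Appendix B for the proofs of the lemma and of the next example.

**Example 4.3.** Take an odd number $k\ge5$ of neurons with $f=1$, equal amplitudes, and phases $s=t=2\pi r/k$ for $0\le r<k$. For $k=5$ they add modulo every odd $n\le117$, which includes the modulus $113$ of [2]. For all large odd $k$ they add modulo every odd $n\le1.05\,k^3$.

### 4.2 The product law for the approximate Chinese Remainder Theorem

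**Theorem 4.4.** *There are constants $\kappa,C>0$ such that the following hold for all $n\ge2$, all $m\ge1$ and all positive integers $k_1,\dots,k_m$.*

1. *If a simple network of type $(k_1,\dots,k_m)$ adds modulo $n$, then $n\le\prod_{j=1}^m\big(Ck_j^3\big)$.*
2. *If $n\le\prod_{j=1}^m\big(\kappa k_j^3\big)$, then some simple network of that type with integer phases adds modulo $n$.*

Part 1 is proved in Appendix C, using only the inputs with $a=b$. The vectors $(\theta_1,\dots,\theta_m)$ form a lattice of determinant $(2\pi)^m/n$, and correctness confines the normalized error vector to its Voronoi cell. That cell is small when $n$ is large. On the other hand, every ReLU leaves kinks of the same sign in its cluster's error, which keeps the normalized error at least of order $k_j^{-3}$. We merge clusters whose frequencies satisfy a short relation, and show that the remaining errors are too independent to fit in the cell.

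Part 2 is proved in Appendix D by the following construction.

**Abstract algorithm 4.5 (A mixed-radix aCRT).** Take integers $q_j\ge2$ with $q_1\cdots q_m\ge n$, not necessarily coprime. Give cluster $j$ the frequency $q_1\cdots q_{j-1}$. Build it from Lemma 4.2, with a large constant times $q_j^{1/3}$ neurons, and multiply its amplitudes by $q_j^2$.

The template in [1] draws its frequencies at random. For prime $n$ this loses only a constant factor per cluster.

**Theorem 4.6.** *Let $n$ be prime and let $k_1,\dots,k_m\ge k_0$. Draw $f_1,\dots,f_m$ independently and uniformly from $\{1,\dots,n-1\}$. Build cluster $j$ from Lemma 4.2 with $k=k_j$, and multiply its amplitudes by $k_j^6$. The network adds modulo $n$ with probability at least $1-n\prod_j(C'/k_j^3)$, for a constant $C'$.*

### 4.3 How many neurons are needed to instantiate the aCRT?

**Corollary 4.7.** *For $n\ge3$, the least number of neurons in a simple network that adds modulo $n$ with at most $m$ frequencies is*
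$$\Theta\big(m\,n^{1/(3m)}\big)\quad\text{if }1\le m\le\log n,\qquad\qquad \Theta(\log n)\quad\text{if }m\ge\log n .$$

One frequency costs $\Theta(n^{1/3})$ neurons, two cost $\Theta(n^{1/6})$, and three cost $\Theta(n^{1/9})$. Up to constants, the savings stop once $m$ is of order $\log n$.

**Remark 4.8.** At that end of the range, one neuron per frequency is enough. A routine sampling argument shows that a large constant times $\log n$ random simple neurons of amplitude one have margin $\Omega(\log n)$ with high probability. Corollary 4.7 shows that giving up this margin entirely saves only a constant factor in width. See Appendix D for the proofs.

### 4.4 Are exact cosets cheaper than approximate cosets?

The exact CRT construction in [1] uses biases, so here we allow more general neurons. A *sinusoidal neuron* contributes $\mathrm{ReLU}(P_1(x)+P_2(y))\,P_3(w)$, where $P_1,P_2,P_3$ are any real trigonometric polynomials of degree at most one. Its bias, phases, amplitudes and output sign are unrestricted. An *exact CRT network* for a factorization $n=q_1\cdots q_m$ into pairwise coprime $q_j\ge2$ has one cluster of sinusoidal neurons for each $j$, with a frequency of order $q_j$.

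**Theorem 4.9.** *The least width of an exact CRT network that adds modulo $n=q_1\cdots q_m$ is $\Theta(\sum_jq_j^{1/3})$, and simple neurons attain this order. For large $n$ this width is $\Omega((\log n)^{4/3}/\log\log n)$, whatever the factorization.*

See Appendix E for the proof. The case $m=1$ shows that biases and free phases do not raise the modulus of a single cluster beyond order $k^3$.

## 5 Discussion and Conclusion

The analogy between the aCRT and the CRT extends to their capacity. A cluster of $k$ neurons supplies $3\log_2k+\mathcal O(1)$ bits of the answer, and the bits of different clusters add. Theorem 4.9 shows where the two algorithms differ. Exact moduli must be coprime, so a network that uses many of them must use large ones. Approximate moduli need not be coprime, so a network can use a small one many times.

### 5.1 Limitations and future work

Our results concern what one hidden layer can represent. They do not say which cluster sizes training selects, and we report no experiments. The constants in Theorem 4.4 are far apart, and networks with few frequencies have very small margins relative to their weights.

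For general sinusoidal neurons we prove the lower bound only when the orders are coprime. Whether the full product law holds for them remains open. It does fail if a neuron may mix two frequencies: Appendix F gives 75 neurons, with preactivations at frequencies $1$ and $2$, that add modulo any $n$. That construction cancels large weights against one another. Trained networks show small secondary frequencies [1, 6], so it would be useful to know how much these can save under a bound on the weights.

## Table of Contents for the Appendix

- A. Additional Background
- B. Proofs of Lemma 4.2 and Example 4.3
- C. Proof of Theorem 4.4, part 1
- D. Proofs and details for Theorem 4.4 (part 2), Theorem 4.6, Corollary 4.7 and Remark 4.8
- E. Proof of Theorem 4.9
- F. Neurons that mix two frequencies

## A Additional Background

The *Voronoi cell* of a lattice $L$ is the set of $X\in\operatorname{span}L$ with $\langle X,v\rangle\le|v|^2/2$ for all $v\in L$. The largest length of a point in the cell is the *covering radius* $\mu(L)$. For a primitive sublattice $L'$, the quotient $L/L'$ is the projection of $L$ orthogonally to $L'$. Rounding a point first in the quotient and then in $L'$ gives
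$$\mu(L)^2\le\mu(L')^2+\mu(L/L')^2.$$
A lattice is *stable* if it has determinant $1$ and all its sublattices have determinant at least $1$. We use two published facts.

**Canonical filtration** ([10]; see also [11, Section 2]). Every lattice has a chain of primitive sublattices $\{0\}=L_0\subset\dots\subset L_p=L$ such that $L_l/L_{l-1}$ is $\sigma_l$ times a stable lattice, with $0<\sigma_1<\dots<\sigma_p$.

**Covering radius of stable lattices.** There is a constant $C_V$ such that every stable lattice of rank $r$ has $\mu(L)\le C_V\sqrt r$. Regev and Stephens-Davidowitz [11, Section 6] bound $\mu(L)/\sqrt r$ by a constant times the largest isotropic constant of a symmetric convex body of dimension at most $r$. Klartag and Lehec [12] prove that isotropic constants are bounded independently of the dimension.

Combining these two facts is a technique of [11, 13]. We need the following consequence.

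**Lemma A.1.** *Let $L\subset\mathbb R^m$ be a lattice of full rank. Let the random vector $X$ lie in the Voronoi cell of $L$ with respect to some inner product. Then $\det\mathbb E[XX^\top]\le C_V^{2m}(\det L)^2$.*

*Proof.* Both sides scale in the same way under a linear change of coordinates, so assume the inner product is the standard one. Take the canonical filtration. Let $r_l$ be the rank of $L_l/L_{l-1}$, and let $X_l$ be the projection of $X$ onto its span. The projection $X_1+\dots+X_i$ of $X$ onto $\operatorname{span}L_i$ lies in the Voronoi cell of $L_i$. Hence, for every $i$,
$$\sum_{l\le i}|X_l|^2\le\mu(L_i)^2\le C_V^2\sum_{l\le i}r_l\sigma_l^2 .$$
The weights $\sigma_l^{-2}$ are positive and decreasing, so summation by parts gives $\sum_l|X_l|^2/\sigma_l^2\le C_V^2m$.

Put $Y=\sum_lX_l/\sigma_l$. Then $\mathbb E[YY^\top]$ has trace at most $C_V^2m$, so its determinant is at most $C_V^{2m}$. Since $\det L=\prod_l\sigma_l^{r_l}$, that determinant equals $\det\mathbb E[XX^\top]/(\det L)^2$. ∎

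## B Proofs of Lemma 4.2 and Example 4.3

Put $\varphi(z)=\mathrm{ReLU}(\cos z)e^{2iz}$. Its mean over the circle is $1/(3\pi)$, which is the identity used in [6]. A neuron of amplitude one with phases $(s,t)=(\sigma,\sigma+\omega)$ contributes
$$2|\cos v|\,\varphi(u-\sigma)\tag{2}$$
to $R+iT$. Here $v=(x-y+\omega)/2$ and $u=(x+y-\omega)/2$, with $\pi$ added to $u$ when $\cos v<0$.

### B.1 Proof of Lemma 4.2

Let $q\ge2$ be the order of $f$. It suffices to bound $R$ below by a positive constant, since we can then rescale the amplitudes.

**Using all phases.** Give each pair $(s,t)\in\mathbb T_q^2$ the amplitude $q^{-2}$. Let $X,Y$ be the cosines of two independent uniform elements of $\mathbb T_q$. Negating the two angles separately shows that $T=0$ and $R=\mathbb E[\mathrm{ReLU}(X+Y)XY]$. Since $\mathrm{ReLU}(X+Y)=\int\mathbf 1_{X>z}\mathbf 1_{Y>-z}\,dz$, we have
$$R=\int G(z)G(-z)\,dz,\qquad G(z)=\mathbb E[X\mathbf 1_{X>z}]=\mathbb E[-X\mathbf 1_{X\le z}]\ge0 .$$
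Each of the events $X\ge\frac12$ and $X\le-\frac12$ has probability at least $\frac15$. So $G\ge\frac1{10}$ on $(-\frac12,\frac12)$, and for every $q\ge2$ this cluster has
$$R\ge1/100,\qquad T=0.\tag{3}$$
This settles all orders below any fixed $q_0$, provided $k_0\ge q_0^2$.

**Large orders.** Fix $\omega\in\mathbb T_q$, and use the neurons (2) with amplitudes given by a probability measure on $\sigma\in\mathbb T_q$. Start with the uniform measure. Since $2u\in\mathbb T_q$, the map $\sigma\mapsto2u-\sigma$ preserves this measure and conjugates $\varphi(u-\sigma)$. The average of $\varphi(u-\sigma)$ is therefore real. It equals $1/(3\pi)+\mathcal O(1/q)$ because $\varphi$ is Lipschitz. Choose $q_0$ so that it is at least $1/10$ for $q\ge q_0$.

Put $r=\lfloor k/10\rfloor$. If $q\le r$, keep the uniform measure. Otherwise, split the circle into $r$ equal half-open arcs, each of mass at most $2/r$. We compress the measure in the standard way for positive quadrature rules. By Carathéodory's theorem in $\mathbb R^4$, the measure on each arc can be replaced by a positive measure on at most five of its points, with the same mass and the same integrals of $e^{i\sigma}$ and $e^{3i\sigma}$. The replacement does not depend on $u$.

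On an arc where $\cos(u-\sigma)$ has no zero, $\varphi(u-\sigma)$ is either $0$ or $\frac12(e^{i(u-\sigma)}+e^{3i(u-\sigma)})$ throughout. Its integral over that arc is unchanged. At most two arcs contain a zero, and on them
$$|\varphi(u-\sigma)|\le2\pi/r,\qquad|\operatorname{Im}\varphi(u-\sigma)|\le2\cos^2(u-\sigma)\le8\pi^2/r^2 .$$
The new average thus has real part at least $1/10-\mathcal O(r^{-2})$ and imaginary part $\mathcal O(r^{-3})$.

Do this for both $\omega=0$ and $\omega=2\pi\lfloor q/2\rfloor/q$, using at most $10r\le k$ neurons. The two values of $v$ differ by an angle in $[\pi/3,\pi/2]$. The two values of $|\cos v|$ sum to at least the sine of that angle, which exceeds $1/2$. For large $k_0$ we get $R\ge1/20$ and $T=\mathcal O(k^{-3})$. ∎

### B.2 Proof of Example 4.3

A single cluster with $f=1$ is correct on an input exactly when $R+iT\neq0$ and $|\arg(R+iT)|<\pi/n$. Apply (2) with $\omega=0$, and note that $\cos v\ne0$ because $n$ is odd.

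Write $\mathrm{ReLU}(z)=(z+|z|)/2$. The linear part cancels, since the sums of $e^{i\sigma}$ and of $e^{3i\sigma}$ over the phases vanish. So $R+iT$ is a positive multiple of
$$\Phi(u)=\sum_\sigma|\cos(u-\sigma)|\,e^{2i(u-\sigma)}.$$
Each summand has period $\pi$, and modulo $\pi$ the phases are $\pi r/k$ for $|r|\le(k-1)/2$. Hence $\Phi$ has period $2h$, where $h=\pi/(2k)$. With these representatives all the cosines are nonnegative for $|u|\le h$. Summing the geometric series gives
$$2\Phi(u)=\frac{e^{iu}}{\sin h}-\frac{e^{3iu}}{\sin3h},\qquad\arg\Phi(u)=2u-\arctan(\lambda\tan u),\qquad\lambda=\frac{\tan2h}{\tan h}.$$
With $z=|\tan u|\le\tan h$, this becomes
$$\tan|\arg\Phi|=\frac{\lambda z(\tan^2h-z^2)}{1+(2\lambda-1)z^2}.$$
The maximum is at $z^2=(\lambda-2)/(\lambda(2\lambda-1))$. For $k=5$ we have $\lambda=\sqrt5$, and the maximum is below $0.0266<\pi/117$. In general it is at most
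$$\frac{2\lambda\tan^3h}{3\sqrt3}=(1+o(1))\frac{\pi^3}{6\sqrt3\,k^3}.$$
Since $6\sqrt3/\pi^2>1.05$, the second claim follows. ∎

## C Proof of Theorem 4.4, part 1

### C.1 Kinks keep the error large

Fourier coefficients are taken with respect to $dx/2\pi$.

**Definition C.1.** A *$k$-kink profile* is a continuous real $2\pi$-periodic function $\tau$ of mean zero whose distributional third derivative is $\tau'''=\nu+g$, where

- $\nu$ is a positive measure supported on at most $k$ points per period, with mean $\gamma=\hat\nu(0)\ge1$;
- $g$ is a function with $|g|\le11\gamma$.

The basic example comes from $\psi(x)=\mathrm{ReLU}(\cos x)\sin2x$. This function is odd and continuously differentiable, and equals $\frac12(\sin x+\sin3x)$ on $[-\pi/2,\pi/2]$. Its second derivative jumps by $-4$ at *both* ends of that interval, so
$$-\psi'''=4\delta_{\pi/2}+4\delta_{-\pi/2}+\tfrac12(\cos x+27\cos3x)\mathbf 1_{\cos x>0}.$$
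Here $\gamma=4/\pi$ and $|g|\le14<11\gamma$. Hence every convex combination of at most $k$ translates of $-\psi$ is a $2k$-kink profile.

**Lemma C.2.** *Let $\tau$ be a $k$-kink profile. Put $K=144k$ and $\lambda=\big(\sum_{1\le|\ell|\le K}|\hat\tau(\ell)|^2\big)^{1/2}$. Then*
$$\lambda\ge K^{-3},\qquad\sum_{|\ell|>K}\frac{2|\ell|}K\,|\hat\tau(\ell)|\le48K\lambda .$$

*Proof.* We use the standard Fejér kernel bound for power sums [14, Chapter 5]. Write $\hat\nu(\ell)=\sum_p\gamma_pe^{-i\ell x_p}$, with at most $k$ weights $\gamma_p\ge0$ summing to $\gamma$. The Fejér kernel $\mathcal F_K(x)=\sum_{|\ell|\le K}(1-\frac{|\ell|}{K+1})e^{i\ell x}$ is nonnegative, so
$$\sum_{|\ell|\le K}|\hat\nu(\ell)|^2\ge\sum_{p,p'}\gamma_p\gamma_{p'}\mathcal F_K(x_p-x_{p'})\ge(K+1)\sum_p\gamma_p^2\ge144\gamma^2 .$$
We also have $\sum_\ell|\hat g(\ell)|^2\le121\gamma^2$ and $(i\ell)^3\hat\tau(\ell)=\hat\nu(\ell)+\hat g(\ell)$. The triangle inequality gives $K^3\lambda\ge12\gamma-11\gamma=\gamma\ge1$.

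Finally, $|\hat\tau(\ell)|\le12\gamma/|\ell|^3$, so the tail sum is at most $48\gamma/K^2\le48K\lambda$. ∎

### C.2 From networks to lattices

**Proposition C.3.** *There is a constant $C_0$ with the following property. Let $\Lambda\subset\mathbb R^m$ be a lattice containing $2\pi\mathbb Z^m$ with index $n$. For each $j$, let $A_j>0$, let $\tau_j$ be a $k_j$-kink profile, and put $K_j=144k_j$. Suppose that*
$$\Big|\sum_jA_j\theta_j\tau_j(x_j)\Big|\le\sum_jA_j\theta_j^2\qquad\text{for all }x,\theta\in\Lambda.\tag{4}$$
*Then $n\le\prod_j(C_0K_j)^3$.*

*Proof of Theorem 4.4, part 1, from the proposition.* Restrict to inputs with $a=b$, so that $x=y$. A neuron then contributes $\beta\varphi(x-\sigma)$ to $R+iT$. Here $\beta=2\alpha|\cos\frac{s-t}2|$, and $\sigma$ is $\frac{s+t}2$ or $\frac{s+t}2+\pi$ according to the sign of that cosine.

Let $A_j$ be the sum of the $\beta$ in cluster $j$. Discard the clusters with $A_j=0$, which are silent on these inputs. For the others,
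$$|R_j|\le A_j,\qquad|T_j|\le A_j,\qquad T_j=-A_j\tau_j(x_j),$$
where $x_j=2\pi f_ja/n$ and $\tau_j$ is a $2k_j$-kink profile.

Let $\Lambda$ consist of all vectors congruent modulo $2\pi\mathbb Z^m$ to $(2\pi f_jd/n)_j$ for some $d\in C_n$. No $d\ne0$ gives the zero class, because (1) would then vanish. So $2\pi\mathbb Z^m$ has index $n$ in $\Lambda$.

Applying (1) to $d$ and to $-d$ gives, for all $x,\theta\in\Lambda$,
$$\Big|\sum_jT_j\sin\theta_j\Big|\le\sum_jR_j(1-\cos\theta_j)\le\frac12\sum_jA_j\theta_j^2 .$$
Since $|\theta-\sin\theta|\le\theta^2/2$ for all real $\theta$, condition (4) follows. The proposition gives $n\le\prod_j(288C_0k_j)^3$. ∎

### C.3 Proof of Proposition C.3

Choose $C_0\ge2$ with $C_0^3\ge8\pi C_V$. We use induction on $m$, the case $m=0$ being trivial.

Let $\Gamma=\Lambda/2\pi\mathbb Z^m$, a group of order $n$ with characters $\chi_j(x)=e^{ix_j}$. For a set $U$ of indices, let $n_U$ be the order of the group generated by the $\chi_j$ with $j\in U$. It is also the order of the projection of $\Gamma$ onto those coordinates.

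**Step 1: removing clusters that generate a small group.** Suppose $n_U\le\prod_{j\in U}(C_0K_j)^3$ for some nonempty $U$. The vectors of $\Lambda$ that vanish on $U$ form a lattice in $\mathbb R^{m-|U|}$. It contains $2\pi\mathbb Z^{m-|U|}$ with index $n/n_U$ and satisfies (4), so induction finishes the proof. We may therefore assume
$$n_U>\prod_{j\in U}(C_0K_j)^3\qquad\text{for every nonempty }U.\tag{5}$$

**Step 2: merging related clusters.** Suppose $\chi_i^{\ell_i}=\chi_j^{\ell_j}$ with $i\ne j$, $1\le|\ell_i|\le K_i$ and $1\le|\ell_j|\le K_j$. Put $h=\gcd(|\ell_i|,|\ell_j|)$, $p_i=\ell_j/h$ and $p_j=\ell_i/h$. The character $\chi_i^{p_j}\chi_j^{-p_i}$ has order dividing $h$, so its kernel has at least $n/h$ elements.

Since $p_i$ and $p_j$ are coprime, $z\mapsto(p_iz,p_jz)$ is an isomorphism from the circle onto the subgroup $\{p_jx_i=p_ix_j\}$ of the two-dimensional torus. Substitute $x_i=p_iz$ and $x_j=p_jz$. The preimage of $\Lambda$ is a lattice in $\mathbb R^{m-1}$ that contains $2\pi\mathbb Z^{m-1}$ with index at least $n/h$. It satisfies (4) once the two old coordinates are replaced by one with
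$$A_*=A_ip_i^2+A_jp_j^2,\qquad\tau_*(z)=\frac{A_ip_i\tau_i(p_iz)+A_jp_j\tau_j(p_jz)}{A_*}.$$

Differentiating three times gives
$$\tau_*'''(z)=\frac{A_ip_i^4\,\tau_i'''(p_iz)+A_jp_j^4\,\tau_j'''(p_jz)}{A_*}.$$
Both coefficients are positive whatever the signs of $p_i$ and $p_j$, so the kinks do not cancel. The atomic part has mean
$$\gamma_*=(A_ip_i^4\gamma_i+A_jp_j^4\gamma_j)/A_*\ge1,$$
and the rest is bounded by $11\gamma_*$. Thus $\tau_*$ is a $(|p_i|k_i+|p_j|k_j)$-kink profile, and $K_*\le2K_iK_j/h$. By induction,
$$n\le h\,(2C_0K_iK_j/h)^3\prod_{l\ne i,j}(C_0K_l)^3\le\prod_l(C_0K_l)^3 .$$

We may therefore assume that there is no such relation. By (5), each $\chi_j$ also has order greater than $2K_j$. So
$$\text{the characters }\chi_j^\ell\quad(1\le j\le m,\ 1\le|\ell|\le K_j)\quad\text{are all distinct.}\tag{6}$$

**Step 3: the remaining errors are far from linearly dependent.** Regard $\tau_j$ as the function $x\mapsto\tau_j(x_j)$ in $L^2(\Gamma)$, with the uniform probability measure. Take $\lambda_j$ from Lemma C.2. By (6), the functions
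$$\phi_j=\lambda_j^{-1}\sum_{1\le|\ell|\le K_j}\hat\tau_j(\ell)\chi_j^\ell$$
are orthonormal. Put $B_{ij}=\langle\tau_i,\phi_j\rangle/\lambda_i$. We claim that
$$|\det B|\ge2^{-m}.\tag{7}$$
The matrix $B$ need not be diagonal, because a high harmonic of one cluster can equal a low harmonic of another. We show that such coincidences hardly affect its determinant.

Draw an edge $i\to j$ if some $\chi_j^\ell$ with $1\le|\ell|\le K_j$ is a power of $\chi_i$. Then $B_{ij}=0$ unless $i\to j$. So $B$ is block triangular, with one diagonal block $B_U$ for each strongly connected component $U$. It suffices to prove $|\det B_U|\ge1/2$.

For $\ell\ne0$, put $\delta_i(\ell)=\max\{0,\lceil\log_2(|\ell|/K_i)\rceil\}$. Define the power series
$$\tau_i^{[z]}=\sum_{\ell\ne0}z^{\delta_i(\ell)}\hat\tau_i(\ell)\chi_i^\ell,\qquad D(z)=\det\big(\langle\tau_i^{[z]},\phi_j\rangle/\lambda_i\big)_{i,j\in U}.$$
They converge absolutely for $|z|<4$, and $D(0)=1$ and $D(1)=\det B_U$. For $|z|\le2$, Lemma C.2 gives $\|\tau_i^{[z]}\|\le\lambda_i+48K_i\lambda_i\le49K_i\lambda_i$. The inequalities of Bessel and Hadamard then give
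$$|D(z)|\le\prod_{i\in U}(49K_i)\qquad(|z|\le2).\tag{8}$$

Next we show that $D$ has no terms of small positive degree. Expand the determinant and the inner products. A nonzero term is indexed by a permutation $\rho$ of $U$ and by nonzero integers $\ell_i,\ell_i'$ with $|\ell_i'|\le K_i$, such that
$$\chi_i^{\ell_i}=\chi_{\rho(i)}^{\ell'_{\rho(i)}}\qquad(i\in U).$$
The degree of this term is $N=\sum_i\delta_i(\ell_i)$.

If $N>0$, some cycle $S$ of $\rho$ contains an index with $|\ell_i|>K_i$. Then $|\ell_i|>K_i$ for all $i\in S$. This is immediate if $S$ is a fixed point, and follows from (6) otherwise. The relations along $S$ form a square integer matrix with determinant $\prod_S\ell_i-\prod_S\ell_i'$, which is therefore nonzero. The group generated by the $\chi_i$ with $i\in S$ is a quotient of $\mathbb Z^S$ modulo these relations. Hence
$$n_S\le\Big|\prod_S\ell_i-\prod_S\ell_i'\Big|\le2\prod_S|\ell_i|\le2^{N+1}\prod_SK_i .$$

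Because $U$ is strongly connected, we can add its other indices to $S$ one at a time, each along an edge from an index already present. Adding $j$ multiplies the order of the generated group by at most $K_j$. So $n_U\le2^{N+1}\prod_UK_i$, and (5) gives
$$2^N>\frac12\prod_{i\in U}(C_0^3K_i^2).\tag{9}$$

By (8) and Cauchy's estimate, the coefficient of $z^N$ in $D$ has absolute value at most $2^{-N}\prod_U(49K_i)$. Summing over the $N$ that satisfy (9),
$$|D(1)-1|\le4\prod_{i\in U}\frac{49}{C_0^3K_i}\le\frac{4\cdot49}{8\cdot144}<\frac12 .$$
This proves (7).

Let $\Sigma$ be the Gram matrix of $\tau_1,\dots,\tau_m$. It dominates the Gram matrix of their projections onto the span of the $\phi_j$. Therefore
$$\det\Sigma\ge|\det B|^2\prod_j\lambda_j^2\ge4^{-m}\prod_jK_j^{-6}.\tag{10}$$

**Step 4: the errors must fit in the Voronoi cell.** Let $x$ be uniform on $\Gamma$ and put $X=\frac12(\tau_j(x_j))_j$. By (4), $X$ lies in the Voronoi cell of $\Lambda$ for the inner product $\sum_jA_ju_jv_j$. We have $\mathbb E[XX^\top]=\Sigma/4$ and $\det\Lambda=(2\pi)^m/n$. Lemma A.1 and (10) give
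$$16^{-m}\prod_jK_j^{-6}\le(2\pi C_V)^{2m}/n^2 .$$
Thus $n\le(8\pi C_V)^m\prod_jK_j^3\le\prod_j(C_0K_j)^3$. ∎

## D Proofs and details for Theorem 4.4 (part 2), Theorem 4.6, Corollary 4.7 and Remark 4.8

Represent each $\theta_j$ in $[-\pi,\pi]$. A cluster from Lemma 4.2 contributes to (1) at least
$$\frac2{\pi^2}\theta_j^2-C_1k_j^{-3}|\theta_j|\tag{11}$$
on every input.

### D.1 Proof of Theorem 4.4, part 2

Take $\kappa=\min\{k_0^{-3},1/(20C_1)\}$. Leave empty every cluster with $\kappa k_j^3\le1$, since dropping these factors does not decrease the product. Renumber the others, which have $k_j\ge k_0$, and put $q_j=\lceil\kappa k_j^3\rceil$. Then $2\le q_j\le2\kappa k_j^3$, so $C_1k_j^{-3}\le1/(10q_j)$.

Keep the shortest initial segment with $q_1\cdots q_m\ge n$, so that $0<f_j=q_1\cdots q_{j-1}<n$. Build cluster $j$ from Lemma 4.2 with $k=k_j$, and multiply its amplitudes by $q_j^2$.

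Fix $d\ne0$ and put $Y_j=q_j|\theta_j|$. By (11), the margin is at least
$$\sum_j\Big(\frac2{\pi^2}Y_j^2-\frac1{10}Y_j\Big).$$
Call $j$ *small* if $Y_j\le\pi$, and *large* otherwise. If $j<m$ is small, then $|\theta_{j+1}|=Y_j$, so $Y_{j+1}=q_{j+1}Y_j\ge2Y_j$.

Some index is large, since otherwise $Y_m=q_1\cdots q_m|\theta_1|\ge2\pi$. Over each maximal run of small indices the $Y_j$ sum to at most $2\pi$. The number of such runs is at most twice the number of large indices. Hence $\sum_{\rm small}Y_j\le4\sum_{\rm large}Y_j$, and the margin is at least
$$\Big(\frac2\pi-\frac5{10}\Big)\sum_{\rm large}Y_j>0 .\qquad∎$$

### D.2 Proof of Theorem 4.6

Fix $d\ne0$ and put $Y_j=k_j^3|\theta_j|$. By (11), on every input the margin is at least $\sum_j(Y_j^2/\pi^2-C_2)$, where $C_2=\pi^2C_1^2/4$. Since $n$ is prime, the $\theta_j$ are independent and uniform on $\mathbb T_n\setminus\{0\}$. Therefore
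$$\mathbb E\,e^{-Y_j^2/\pi^2}\le\frac2{n-1}\int_0^\infty e^{-4k_j^6r^2/n^2}\,dr\le\frac{\sqrt\pi}{k_j^3}.$$
By Markov's inequality, the lower bound on the margin is nonpositive with probability at most $\prod_j(\sqrt\pi\,e^{C_2}/k_j^3)$. A union bound over $d$ completes the proof. ∎

### D.3 Proof of Corollary 4.7

Suppose a correct network has $N$ neurons and $r\le m$ frequencies. Theorem 4.4 and the AM–GM inequality give $n\le C^r(N/r)^{3r}$, that is,
$$N\ge C^{-1/3}\,r\,n^{1/(3r)}.$$
The function $r\,n^{1/(3r)}$ decreases until $r=\frac13\log n$, where it takes its minimum $\frac e3\log n$. It is $\Theta(\log n)$ on $[\frac13\log n,\log n]$. Both lower bounds follow.

For the upper bounds, apply part 2 with every $k_j=\lceil\kappa^{-1/3}n^{1/(3m)}\rceil$, after replacing $m$ by $\lfloor\log n\rfloor$ if $m>\log n$. ∎

### D.4 Proof of Remark 4.8

Draw $m$ independent neurons of amplitude one, each with a uniform nonzero frequency and uniform integer phases. Fix $a$, $b$ and $d\ne0$. Each neuron contributes a number in $[-4,4]$ to (1). By (3), its mean is at least
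$$\tfrac1{100}\,\mathbb E_f\big[1-\cos(2\pi fd/n)\big]\ge\tfrac1{100}.$$
By Hoeffding's inequality and a union bound, all margins exceed $m/200$ with probability at least $1-n^3e^{-\Omega(m)}$. The frequencies are distinct with probability $1-\mathcal O(m^2/n)$. ∎

## E Proof of Theorem 4.9

**Upper bound.** Use Lemma 4.2 with $k_j$ a large constant times $q_j^{1/3}$. Then (11) is zero when $\theta_j=0$, and positive otherwise, since in that case $|\theta_j|\ge2\pi/q_j$. By the CRT, every $d\ne0$ has some $\theta_j\ne0$.

**Reduction to one cluster.** Restrict $a,b,c$ to multiples of $n/q_j$. The other clusters then contribute equally to all these classes, so cluster $j$ alone adds modulo $q=q_j$. Let it have $k$ neurons. We show that $q=\mathcal O(k^3)$, and may assume $q\ge100k$.

The constant term of $P_3$ does not affect the prediction. After dropping it, the logit at $w=x+y+\theta$ is $R\cos\theta-T\sin\theta$, where $R+iT$ is $e^{i(x+y)}$ times a fixed complex linear combination of the activations. Comparing $\theta=0$ with $\theta=\pm2\pi/q$ gives
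$$|T|<R\tan(\pi/q)\qquad\text{on }\mathbb T_q^2.\tag{12}$$

**A patch on which the cluster is linear.** Put $p=\lfloor q/(100k)\rfloor$ and $h=2\pi p/q$, so that $\pi/(100k)\le h\le\pi/50$. On each horizontal or vertical circle a neuron is active on an arc. It therefore switches on or off across at most $2p$ of the $q$ steps of length $h$.

Place a $5\times5$ grid of spacing $h$ at a uniform centre in $\mathbb T_q^2$. The grid has $40$ edges, so the expected number of switches is at most $80kp/q<1$. Choose a centre with no switches, and let $(\xi,\eta)$ be coordinates relative to it. On the grid,
$$R+iT=\sum_{l=1}^5\zeta_le^{iL_l},\qquad(L_1,\dots,L_5)=(\xi,\ \eta,\ \xi+\eta,\ 2\xi+\eta,\ \xi+2\eta),$$
with complex constants $\zeta_l$.

Put $r_l=\operatorname{Re}\zeta_l$. The odd part of $T$ is $Q=\sum_lr_l\sin L_l$, and the even part of $R$ is $\sum_lr_l\cos L_l$. Averaging (12) over opposite points of the grid gives
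$$|Q|<\varepsilon:=\tan(\pi/q)\sum_l|r_l|$$
on the grid. In particular, $\varepsilon>0$.

**Recovering the coefficients.** On the two axes and the diagonal,
$$\begin{aligned}Q(z,0)&=(r_1+r_3+r_5)\sin z+r_4\sin2z,\\ Q(0,z)&=(r_2+r_3+r_4)\sin z+r_5\sin2z,\\ Q(z,z)&=(r_1+r_2)\sin z+r_3\sin2z+(r_4+r_5)\sin3z .\end{aligned}$$
The functional $P\mapsto P(2h)-2\cos(h)P(h)$ sends $\sin\ell z$ to $2\sin(\ell h)(\cos\ell h-\cos h)$. This is zero for $\ell=1$ and has absolute value $\Theta(h^3)$ for $\ell=2,3$.

Applying the functional to the first two lines gives $r_4,r_5=\mathcal O(\varepsilon/h^3)$. Applying it to the third then gives $r_3=\mathcal O(\varepsilon/h^3)$. Evaluating the first two lines at $z=h$ gives the same bound for $r_1$ and $r_2$. By the definition of $\varepsilon$, it follows that $h^3=\mathcal O(1/q)$, so $q=\mathcal O(k^3)$.

**Every factorization is expensive.** Put $X=\frac14\log n$. The $q_j$ are coprime, so the number of them that are at most $X$ is at most the number of primes up to $X$. For large $n$ this is at most $2X/\log X$, by Chebyshev's estimate. These factors contribute at most $\frac12\log n$ to $\sum_j\log q_j=\log n$. Since $q^{1/3}/\log q$ increases for $q\ge e^3$,
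$$\sum_jq_j^{1/3}\ge\frac{X^{1/3}}{\log X}\sum_{q_j>X}\log q_j=\Omega\Big(\frac{(\log n)^{4/3}}{\log\log n}\Big).\qquad∎$$

## F Neurons that mix two frequencies

Take the angles $x,y,w$ of frequency $1$. For each of the $25$ pairs $(s,t)\in\mathbb T_5^2$, put
$$G=\cos(x-s)+\cos(y-t)-\beta,\qquad Z=e^{i(2x-s+t)}+e^{i(2y+s-t)}=2\cos(x-y-s+t)\,e^{i(x+y)}.$$
Choose $\beta\in(\sqrt2,\,2\cos\frac\pi5)$ so that no $G$ vanishes on any of the $n^2$ inputs. Every input has $G>0$ for some pair. Whenever $G>0$, we have $|\cos\frac{x-y-s+t}2|>1/\sqrt2$, so $Z$ is a positive multiple of $e^{i(x+y)}$. Hence
$$\sum_{s,t}\mathbf 1_{G>0}\,\big(\operatorname{Re}Z\cos w+\operatorname{Im}Z\sin w\big)$$
is a positive multiple of $\cos(x+y-w)$, and these logits add modulo $n$.

For large $M$, on every input,
$$\mathbf 1_{G>0}\operatorname{Re}Z=\mathrm{ReLU}(MG+\operatorname{Re}Z)-\mathrm{ReLU}(MG),$$
and likewise for $\operatorname{Im}Z$. Each preactivation is a function of $a$ plus a function of $b$, with a bias and the frequencies $1$ and $2$ only. Three neurons per pair suffice, giving $75$ in all. ∎
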